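# Deliberately Stale Parameter Updating in Over-the-Air Federated Learning: Removing the $d/k$ Slowdown on Noiseless Ill-Conditioned Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the over-the-air federated learning (OAC-FL) scheme of Zhu et al., the server refreshes $k$ of the $d$ gradient entries per round, reuses the stale values of the others, and takes a constant step. Their convergence bound for the FAIR-$k$ policy grows with the mean age of update (AoU), which is at least of order $m=d/k$. We ask how much can be gained by changing only the selection policy. We consider noiseless aggregation and strongly convex quadratic losses with condition number $\kappa$, and we allow waveforms to stay idle.

We construct a Hessian-dependent policy that reaches expected relative accuracy $\varepsilon$ in $O((\kappa+R)\ln(1/\varepsilon))$ rounds, with $R$ independent of $\kappa$. Thus, for large $\kappa$, one waveform matches uncompressed gradient descent up to a universal constant. For every quadratic we obtain $R\le(2d)^{O(d)}$. If the diagonal entries of the Hessian are comparable to the smoothness constant, then $R=\tilde O(m^2)$ in every dimension.

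Conversely, for $\kappa\ge 8m\ln m$, every policy whose mean AoU is within a factor $K$ of that of round robin needs $\Omega(\kappa\min\{m^{1/K},m/\ln m\})$ rounds in the worst case. Under mild conditions on its parameters, FAIR-$k$ needs $\Omega(m\kappa)$ rounds. In this setting, full speed is attainable, but only by policies that are logarithmically staler than round robin.

**Index Terms:** Federated learning, over-the-air computing, parameter selection, age of update, lower bounds.

## I. Introduction

Over-the-air aggregation uses one orthogonal waveform per gradient entry, and a model usually has far more entries than the channel has waveforms. Zhu et al. [1] handle this shortage with a buffer at the server. Each round overwrites $k$ entries of the buffer, and the model then moves along the whole buffer. Their FAIR-$k$ policy selects the $k_M$ largest entries and the $k_A=k-k_M$ oldest of the rest.

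With one local step and many clients, Theorem 1 of [1] bounds the squared gradient norm after $T$ rounds by
$$O\Big(\frac{f(w_0)-f(w^*)}{\eta T}+\eta L_gG^2\,\mathbb E[\tau]\Big).$$
Here $\eta$ is the learning rate, $L_g$ the smoothness constant, $G$ a gradient bound, and $\tau$ the AoU. The number of rounds this guarantees is proportional to $\mathbb E[\tau]$, and no policy has long-run mean AoU below $(d/k-1)/2$. This suggests that a slowdown of $d/k$ is unavoidable and that fresher policies train faster.

We show that both suggestions fail for noiseless, ill-conditioned least squares. Our policy, DWELL, selects the same block many times before moving on. This raises the AoU, but it turns the buffer into a momentum variable, and the learning rate no longer has to shrink with $d/k$.

### A. Main Contributions

All results concern noiseless aggregation and strongly convex quadratics. Write $m=d/k$.

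- **Selection alone removes the factor $m$.** DWELL needs $O((\kappa+R)\ln(1/\varepsilon))$ rounds (Theorem 1). It may leave waveforms idle. For every quadratic, knowledge of the diagonal of the Hessian gives $R\le(2d)^{O(d)}$. If the diagonal is comparable to the smoothness constant, a partition chosen from the Hessian gives $R=\tilde O(m^2)$.

- **Freshness limits speed.** Every policy, even one that knows the loss, needs $\Omega(\kappa)$ rounds in the worst case. For large $\kappa$, attaining this order requires mean AoU $\Omega(m\ln m)$ (Theorem 2). DWELL matches both orders on the hard instances.

- **FAIR-$k$ pays the whole factor.** Assume $k\le d/10$ and a divisibility condition. For large $\kappa$, every learning rate makes FAIR-$k$ either fail to converge on some instance or take $\Omega(m\kappa)$ rounds on another (Theorem 3).

### B. Prior Works

*1) Descent with a stale buffer.* Age-aware selection for OAC-FL is analyzed in [1], [2]. The noiseless recursion of [1] is single-node EF21 [3] with a coordinate mask as its compressor. SEGA [4] keeps the same buffer but debiases the step, and coherent coordinate descent [5] refreshes it cyclically. The same dynamics appear in networked control with zero-order hold [6]. In [3]–[5] the admissible step shrinks as the compression grows. The best earlier guarantee we know for this recursion over all quadratics is $O(m\kappa\ln(1/\varepsilon))$ rounds [3].

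*2) Acceleration through scheduling.* Mitliagkas et al. [7] observed that random staleness acts as momentum in expectation. Stepsize schedules can accelerate gradient and block gradient methods [8]–[10], whereas our learning rate is constant. If the server may change its update rule, accelerated coordinate descent has a $\sqrt\kappa$ dependence [11], [12]. Our question concerns the fixed rule of [1].

Our energy function with a cross term follows a familiar pattern for inertial dynamics with Hessian damping [13]. Choosing blocks by matrix paving is an idea of Needell and Tropp [14]. We use a quantitative form [16] of the Kadison–Singer theorem [15].

### C. Notation

We write $\|y\|_B^2=y^\top By$ and use $\circ$ for the entrywise product. The letters $c,C$ and the symbols $O,\Omega,\asymp$ involve only universal constants, and $\tilde O$ also hides logarithms. For a block $B_i\subseteq[d]$, the subvector is $y_i$, the principal submatrix is $Q_{ii}$, and $U_i$ pads a subvector with zeros.

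## II. System Model

Let $\mathcal Q(\mu,L)$ be the class of global losses
$$f(w)=f(w^*)+\tfrac12\|w-w^*\|_Q^2,\qquad \mu I\preceq Q\preceq LI,$$
with $\mu>0$. Put $\kappa=L/\mu$ and $\mathcal E_t=f(w_t)-f(w^*)$. With one exact local gradient step and no channel distortion, the training rule of [1] is
$$g_t=S_t\circ\nabla f(w_t)+(\mathbf 1-S_t)\circ g_{t-1},\qquad w_{t+1}=w_t-\eta g_t. \tag{1}$$

We allow any $S_t\in\{0,1\}^d$ with $\|S_t\|_1\le k$, whereas [1] uses equality. The buffer has either an *empty start*, $g_{-1}=0$, or a *full start*, $g_{-1}=\nabla f(w_0)$. The full start is the uncompressed first round of [1]. In worst-case statements, $\eta$ may depend on $d,k,\mu,L$ but is fixed before $f$ is chosen.

The AoU of an entry in round $t$ is the time since its last selection in a round $\le t$, or $t$ if there was none. Let $\bar\tau_T$ be its average over all entries and all rounds $t<T$.

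The selections of an entry cut these rounds into an initial *wait*, possibly empty, and *holds*, each beginning with a selection. An interval of length $n$ contributes $n(n-1)/2$ to the total age. Summing over all entries and intervals gives
$$\sum n=dT,\qquad \sum n^2=dT(2\bar\tau_T+1). \tag{2}$$
There are at most $kT+d$ intervals, so Cauchy–Schwarz gives $\liminf_T(2\bar\tau_T+1)\ge m$. Round robin attains this value when $k$ divides $d$.

## III. Over-the-Air Model Training

### A. General Procedure

DWELL uses a partition of $[d]$ into $p$ blocks of size at most $k$, some of which may be empty. Each block is labeled *stiff* or *soft*, and empty blocks are soft. Let $F$ be the union of the stiff blocks and $O$ the union of the soft blocks.

The other parameters are a curvature scale $\ell>0$ and a number $\alpha\in(0,1]$. Set
$$P=p/\alpha,\quad \Lambda=\ln P,\quad \delta=\frac1{P\Lambda^4},\quad \beta=\frac1{P\Lambda^6},\quad \zeta=\frac1{P^{1/4}\Lambda^2},\quad \theta=\frac\beta p .$$

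**Assumption 1.** *Each stiff block has a number $a_i\in[\alpha,1]$ with $\|Q_{ii}/\ell-a_iI\|\le\zeta a_i$. The soft entries satisfy $\|Q_{OO}\|\le\theta\ell$.*

The assumption does not restrict the coupling between stiff blocks, so $\mu$ can be arbitrarily small. Section IV-C shows that every $Q$ has such a partition.

### B. Parameter Updating Policy

For each stiff block define
$$h_i=\Big\lceil\frac5{2a_i}\Big\rceil,\qquad s_i=\frac{h_ia_i}2-1,\qquad \nu_i=1+\frac1{s_i}.$$
Let $n_i$ be the least even integer with $a_is_i^{n_i}\le\delta$, and put $\omega_i=\beta/(a_is_i^{n_i})$.

> **Algorithm 1 (DWELL).** Run (1) with $\eta=1/(2\ell)$, in frames of $J=\lceil30\Lambda/\alpha\rceil$ rounds. Independently in each frame:
>
> 1. Draw a block $i$ uniformly from $[p]$.
> 2. If it is soft, select it in round $0$ of the frame.
> 3. If it is stiff, select it in rounds $0,h_i,\dots,nh_i$ of the frame, where
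> $$n=\begin{cases}n_i&\text{with probability }\omega_i(n_i+1+1/\nu_i),\\ n_i+1&\text{with probability }\omega_i(n_i+1/\nu_i)/s_i,\\ \lceil8\Lambda\rceil&\text{otherwise.}\end{cases}$$
> 4. Select nothing in the other rounds.

**Remark 1.** The schedule uses neither $w^*$ nor the received values. The intuition is as follows. One selection replaces a buffer entry by a partial derivative, which overshoots if it is held for long. Repeated selections nearly minimize the loss over the block and leave only a small multiple of that derivative in the buffer. The buffer accumulates these remainders as a velocity. Randomizing $n$ calibrates the mean remainder across the spectrum of the block.

## IV. Convergence Analysis

We first describe one frame exactly and then derive the rate. The proofs are in the appendix.

### A. Preliminaries

Assumption 1 is in force for the three lemmas below, and $p\ge p_0$ for a sufficiently large universal constant $p_0$. The latter can be arranged by including empty blocks. In the lemmas we rescale $f$ so that $\ell=1$ and $\eta=1/2$.

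For a stiff block put
$$D_i=Q_{ii},\qquad Y_i=I-\eta h_iD_i,\qquad Z_i=D_iY_i^{\,n},$$
where $n$ is the random number drawn in Algorithm 1.

**Lemma 1.** *Algorithm 1 is well defined. Every stiff block satisfies $\|Z_i\|\le2\delta$ surely, and*
$$\|\mathbb EZ_i-\beta I\|\le C\beta P^{-1/2}\Lambda^{-2}.$$

*Proof:* Appendix A.

### B. Dynamics of the Buffer

Let $x=w-w^*$ and $g$ be the error and the buffer just before a frame. A superscript $+$ marks the value just before the next frame, and $\Delta$ marks the change.

Let $D$ be the block-diagonal matrix on $F$ with blocks $D_i$. Let $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ be the norm and inner product given by $D^{-1}$, on $F$ or on one stiff block. Define $\sigma=\eta J$ and
$$r=Qx,\quad b=Qg,\quad v=g_F-D^{-1}b_F,\quad e=r_F-v,\quad u=r_O-g_O .$$

**Lemma 2.** *If a soft block $i$ is drawn, then $g^+=g+U_iu_i$ and $\Delta x=-\sigma g^+$. If a stiff block $i$ is drawn, put $\bar g=g-U_iD_i^{-1}b_i$ and $\sigma'=\eta(J-nh_i)$. Then*
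$$g^+=\bar g+U_iD_i^{-1}Z_ie_i,\qquad r_i^+=v_i+(D_i^{-1}-\sigma'I)Z_ie_i,$$
$$\Delta x=-\sigma\bar g+U_iD_i^{-1}(r_i^+-r_i),$$
*and*
$$\Delta\|x\|_Q^2=-2\sigma\langle r,g\rangle+2\sigma\langle r_i,b_i\rangle_*+\sigma^2\|\bar g\|_Q^2-\|r_i\|_*^2+\|r_i^+\|_*^2, \tag{3}$$
$$\Delta\|g_F\|_D^2=-2\langle g_i,b_i\rangle+\|b_i\|_*^2+2\langle v_i,Z_ie_i\rangle+\|Z_ie_i\|_*^2, \tag{4}$$
$$\Delta\|g\|_Q^2=-\|b_i\|_*^2+\|Z_ie_i\|_*^2. \tag{5}$$

*Proof:* Appendix B.

The first term of (3) is the effect of moving along stale entries, and it can have either sign. We weight (4) so that its third term cancels this effect on the stiff blocks, on average.

### C. Convergence Rate

Put $\Theta=p\sigma$ and $M=\Theta/\beta$. Define
$$V=\|x\|_Q^2+M\|g_F\|_D^2+2M\|g\|_Q^2+\Theta\|u\|^2,\qquad W=\langle x_F,Dg_F\rangle,$$
$$\mathcal D=\|r_F\|_*^2+M\|b_F\|_*^2+M\|g\|_Q^2+\Theta\big(\|v\|^2+\|r_O\|^2+\|g_O\|^2\big).$$
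For a function $\Phi$ of the state, let $\mathcal L\Phi=p\,\mathbb E[\Delta\Phi\mid x,g]$.

**Lemma 3.** *In every state,*
$$\mathcal LV\le-\frac{\mathcal D}2,\qquad \mathcal LW\ge\frac\beta2\|x\|_Q^2-C\Big(1+\frac1{\mu M}\Big)\mathcal D,\qquad V\le\|x\|_Q^2+\frac{C\mathcal D}\beta .$$

*Proof:* Appendix C.

**Theorem 1.** *Let $f\in\mathcal Q(\mu,L)$ satisfy Assumption 1 with $p\ge p_0$, and put $R=P^2\ln^7P$. From an empty start, DWELL satisfies, at every multiple $t$ of $J$,*
$$\mathbb E\,\mathcal E_t\le C\exp\Big(-\frac{c\,t}{\ell/\mu+R}\Big)\mathcal E_0. \tag{6}$$
*From a full start, (6) holds with the prefactor $CR(1+L/\ell)^2$. In both cases $\mathbb E\bar\tau_T\le pJ=O(P\ln P)$.*

*Proof:* Appendix D.

The number of blocks enters (6) only through the additive term $R$. The next two corollaries use the empty start and the learning rate $\eta=1/(2L)$, and they hold for $0<\varepsilon\le1/2$.

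**Corollary 1.** *For every $k\ge1$ and every $f\in\mathcal Q(\mu,L)$, DWELL can be configured from $L$ and the diagonal of $Q$ to reach $\mathbb E\,\mathcal E_t\le\varepsilon\mathcal E_0$ within*
$$C\big(\kappa+(2d)^{Cd}\big)\ln(1/\varepsilon)\ \text{ rounds.}$$

**Corollary 2.** *Suppose also that $Q_{jj}\ge L/\chi$ for all $j\in[d]$. Then there is a partition, depending on $Q$, with which DWELL reaches the same accuracy within*
$$C\big(\kappa+C_\chi m^2\ln^7(2m)\big)\ln(1/\varepsilon)\ \text{ rounds,}$$
*where $C_\chi$ is polynomial in $\chi$ and depends on nothing else.*

*Proof:* Appendix E.

**Remark 2.** Corollary 1 is a statement about large $\kappa$ at fixed $d$, and the partition in Corollary 2 comes from an existence theorem. Neither limitation arises when $Q_{ii}=\ell I$ on a known partition into $\lceil m\rceil$ blocks of size at most $k$. This is least squares with features whitened inside each block, which for $k=1$ means standardized features. Theorem 1 then applies with $\alpha=1$. A single schedule serves all such losses, with $R=O(m^2\ln^7(2m))$.

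## V. Limits of Parameter Selection

### A. The Cost of Freshness

The first lower bound holds for every sequence of masks. It therefore covers randomized and adaptive policies, including those that know $f$.

**Theorem 2.** *Let $m\ge2$, $\kappa\ge8m\ln m$ and $\eta>0$. There are $f\in\mathcal Q(\mu,L)$ with diagonal Hessian and a point $w_0$ such that, from either start, every run of (1) with $\mathcal E_T\le\mathcal E_0/8$ has the following properties.*

1. *$T\ge\kappa/4$.*
2. *If $2\bar\tau_T+1\le Km$ for some $K\ge1$, then*
$$T\ge c\,\kappa\min\{m^{1/K},\,m/\ln m\}.$$

*Proof:* Appendix F.

By part 1 and Corollary 1, the optimal worst-case number of rounds for reducing the gap eightfold is of order $\kappa$ for every $k\ge1$, once $\kappa\ge(2d)^{Cd}$. By part 2, a run of $O(\kappa)$ rounds on the hard instance must have mean AoU $\Omega(m\ln m)$ as $m\to\infty$.

This order of AoU is sharp on the instances used in the proof. For $\eta L<2$ they have $Q=\mathrm{diag}(\mu,a,\dots,a)$ with $a\in[L/3,L]$. If $\kappa\ge Cm^2\ln^7(2m)$, Theorem 1 applies to them with $\ell=L$, $\alpha=1/3$, $p=O(m)$ and one soft entry. It gives $O(\kappa)$ rounds with expected mean AoU $O(m\ln m)$.

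### B. The Rate of FAIR-$k$

As in [1], let $\mathcal T=(d-k_M)/k_A\ge m$ be the maximum staleness. We break ties toward smaller indices and rank entries by ages that include the round just completed. This is the reading under which $k_M=0$ gives round robin, as stated in [1].

**Theorem 3.** *Suppose that $k\le d/10$, that $k_A\ge1$ divides $k_M$ and $d$, and that $\kappa\ge\mathcal T$. Run FAIR-$k$ from a full start.*

1. *If $\eta L\ge4/\mathcal T$, it fails to converge for some $f\in\mathcal Q(\mu,L)$ and some $w_0$.*
2. *If $\eta L<4/\mathcal T$, it needs at least $\mathcal T\kappa/8$ rounds to reach $\mathcal E_t\le\mathcal E_0/8$ for some $f\in\mathcal Q(\mu,L)$.*

*Proof:* Appendix G.

The slowdown is therefore real for FAIR-$k$ at every such split of the budget. The divergence does not contradict [1], whose theorem assumes globally bounded gradients.

### C. The Threshold $\kappa\approx m^2$

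In the setting of Remark 2, DWELL matches gradient descent once $\kappa$ exceeds $m^2$ by a polylogarithmic factor. This threshold is optimal, up to logarithms, among policies that are not told $Q$. The proof adapts the standard chain argument [17], [18].

**Proposition 1.** *Fix a partition of $[d]$ into $m$ blocks of size $k$, an even integer $n$ with $2\le n\le m/2$, and $\eta>0$. Consider any policy that uses only its own randomness and previously received values, with $w_0=0$ and an empty start. There is $f\in\mathcal Q(2/(n+1)^2,2)$ with $Q_{ii}=I$ for every block such that, with probability at least $1/2$, $\mathcal E_t\ge\mathcal E_0/n$ for all $t\le mn/16-1$.*

*Proof:* Appendix H.

Here $\kappa=(n+1)^2$, and uncompressed gradient descent reaches this accuracy in $O(\kappa\ln\kappa)$ rounds. No such policy matches it when $m\gg\sqrt\kappa\ln\kappa$.

## VI. Conclusion

On noiseless, sufficiently ill-conditioned quadratics, the $d/k$ slowdown of FAIR-$k$ comes from its selection rule. Another rule removes it without changing the server's update. Any rule that does so must accept a mean AoU of order at least $(d/k)\ln(d/k)$ on some instance.

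We have not shown that $R$ can be polynomial in $d/k$ for every Hessian. We also claim no speedup for non-quadratic losses or noisy channels. The buffer has a long memory under DWELL, so we expect it to amplify noise.

## VII. Appendix

In Appendices A–D we take $\ell=1$. The symbol $o(1)$ denotes a quantity that tends to zero as $p\to\infty$, uniformly in everything else.

### A. Proof of Lemma 1

We drop the index $i$, except in $n_i$. Since $a\le1$, we have $ha/2\in[5/4,7/4]$. Hence $s\in[1/4,3/4]$, $\nu\le5$ and $h\le7/(2\alpha)$.

Since $\delta<\alpha$, the minimality of $n_i$ gives $\delta/16<as^{n_i}\le\delta$. For large $p$ it also gives $n_i\le4\Lambda$. Thus $\omega\le16\Lambda^{-2}$, and the first two probabilities in Algorithm 1 sum to $O(1/\Lambda)<1$. Moreover $nh\le7(8\Lambda+1)/(2\alpha)<J$, so the selections fit in the frame.

Each eigenvalue of $D_i$ has the form $a(1+z)$ with $|z|\le\zeta$. The corresponding eigenvalue of $Z_i$ is
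$$\phi_n(z)=a(-s)^n(1+z)(1+\nu z)^n .$$
Because $\Lambda\zeta=o(1)$, both $|\phi_{n_i}|$ and $|\phi_{n_i+1}|$ are at most $2\delta$. Also $|\phi_{\lceil8\Lambda\rceil}|\le2(3/4)^{8\Lambda}\le2P^{-2}\le 2\delta$.

As $n_i$ is even, the first two values of $n$ contribute to $\mathbb E\phi_n(z)$ exactly
$$\beta(1+z)(1+\nu z)^{n_i}\big(1-(1+n_i\nu)z\big)=\beta\big(1+O(\Lambda^2\zeta^2)\big),$$
since the terms linear in $z$ cancel. Finally, $\Lambda^2\zeta^2=P^{-1/2}\Lambda^{-2}$ and $P^{-2}=o(\beta P^{-1/2}\Lambda^{-2})$. ∎

### B. Proof of Lemma 2

The soft case is immediate from (1). In the stiff case, $\bar g_i=v_i$ and $(Q\bar g)_i=0$.

Suppose that a selection leaves the buffer equal to $\bar g+U_iy$. The block gradient at that moment is $v_i+y$, and $j$ rounds later it is $v_i+(I-\eta jD_i)y$. The first selection has $y=e_i$, so successive selections have $y=e_i,Y_ie_i,\dots,Y_i^ne_i$. This gives the formulas for $g^+$ and $r_i^+$.

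The vector $\Delta x+\sigma\bar g$ is supported on $B_i$, and applying $U_i^\top Q$ to it gives $r_i^+-r_i$. This proves the formula for $\Delta x$.

The vector $\bar g$ is $Q$-orthogonal to all vectors supported on $B_i$. Therefore
$$\|\bar g\|_Q^2=\|g\|_Q^2-\|b_i\|_*^2,\qquad \|\Delta x\|_Q^2=\sigma^2\|\bar g\|_Q^2+\|r_i^+-r_i\|_*^2, \tag{7}$$
and (5) follows in the same way. Expanding $2\langle r,\Delta x\rangle+\|\Delta x\|_Q^2$ gives (3). Expanding $\|v_i+D_i^{-1}Z_ie_i\|_{D_i}^2-\|g_i\|_{D_i}^2$ gives (4). ∎

### C. Proof of Lemma 3

We have $\sigma\asymp\Lambda/\alpha$, $\Theta\asymp P\Lambda$ and $M\asymp P^2\Lambda^7$. Consequently each of
$$\frac1{\alpha\Theta},\qquad \Theta\delta,\qquad M\delta^2,\qquad \frac{\Theta^2}M=p\Theta\theta,\qquad \frac{M\theta}\Theta=\frac1p \tag{8}$$
is $o(1)$. Lemma 1 gives $\|\mathbb EZ_i-\beta I\|=o(\beta\Theta^{-1/2})$. Assumption 1 gives $(\alpha/2)I\preceq D\preceq2I$. By Cauchy–Schwarz in the $Q$ inner product, it also gives
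$$\|(Qy)_O\|\le\sqrt\theta\,\|y\|_Q\quad\text{for all }y. \tag{9}$$

All three claims are homogeneous of degree two, and $\mathcal D=0$ forces $x=g=0$. We may therefore assume $\mathcal D=1$. Then
$$\|r_F\|_*\le1,\qquad \|b_F\|_*,\ \|g\|_Q\le M^{-1/2},$$
$$\|v\|,\ \|r_O\|,\ \|g_O\|,\ \|u\|,\ \|g_F\|=O(\Theta^{-1/2}).$$
The bound on $g_F=v+D^{-1}b_F$ uses $\alpha M\ge\Theta$. These estimates give $V-\|x\|_Q^2=O(M/\Theta)$, which is the third claim.

Write $\mathbb E_i$ for expectation given that block $i$ is drawn, so that $\mathcal L\Phi=\sum_i\mathbb E_i\Delta\Phi$. We have $\|v\|_*^2\le2/(\alpha\Theta)=o(1)$, so $\|e\|_*$ and $\|e\|$ are $O(1)$. Since $Z_i$ commutes with $D_i$, Lemmas 1 and 2 give $\|r_i^+\|_*\le\|v_i\|_*+O(\sigma\delta)\|e_i\|_*$. Hence
$$\sum_{i\text{ stiff}}\mathbb E_i\|r_i^+\|_*^2=o(1),\qquad M\sum_{i\text{ stiff}}\mathbb E_i\|Z_ie_i\|_*^2=o(1). \tag{10}$$
For the soft blocks,
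$$\sum_{i\text{ soft}}\mathbb E_i\|\Delta x\|_Q^2\le2p\sigma^2/M+2\sigma^2\theta\|u\|^2=o(1). \tag{11}$$
Together with (7) and (10), this shows that $\sum_i\mathbb E_i\|\Delta x\|_Q^2=O(1)$.

*Step 1: the loss.* Sum (3) over the stiff blocks. Its second and third terms total $O(\sigma M^{-1/2}+p\sigma^2/M)=o(1)$. A soft block contributes $-2\sigma\langle r,g\rangle-2\sigma\langle r_i,u_i\rangle+\|\Delta x\|_Q^2$, and $\sigma|\langle r_O,u\rangle|=O(1/p)$. With (10) and (11),
$$\mathcal L\|x\|_Q^2=-2\Theta\langle r,g\rangle-\|r_F\|_*^2+o(1). \tag{12}$$

*Step 2: the stiff part of the buffer.* Sum (4) and use Lemma 1, (10) and $M\beta=\Theta$:
$$M\mathcal L\|g_F\|_D^2=-2M\langle g_F,b_F\rangle+M\|b_F\|_*^2+2\Theta\langle v,e\rangle+o(1).$$
Here $\langle g_F,b_F\rangle=\|g\|_Q^2-\langle g_O,b_O\rangle$, and (9) gives $M|\langle g_O,b_O\rangle|\le\sqrt{M\theta/\Theta}=o(1)$. Also
$$\langle v,e\rangle=\langle r_F,g_F\rangle-\langle r_F,b_F\rangle_*-\|v\|^2,$$
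and $\Theta|\langle r_F,b_F\rangle_*|\le\Theta M^{-1/2}=o(1)$. Thus
$$M\mathcal L\|g_F\|_D^2=-2M\|g\|_Q^2+M\|b_F\|_*^2+2\Theta\langle r_F,g_F\rangle-2\Theta\|v\|^2+o(1). \tag{13}$$

*Step 3: the buffer in the $Q$-norm.* The soft blocks contribute at most $2\|b_O\|\|u\|+\theta\|u\|^2=o(1/M)$ in absolute value to $\mathcal L\|g\|_Q^2$. By (5) and (10),
$$2M\mathcal L\|g\|_Q^2=-2M\|b_F\|_*^2+o(1). \tag{14}$$

*Step 4: the soft mismatch.* We have $u^+=\tilde u+(Q\Delta x)_O$. Here $\tilde u=u$ if the drawn block is stiff, and $\tilde u$ is $u$ with the drawn block set to zero if it is soft. So $\sum_i(\|\tilde u\|^2-\|u\|^2)=-\|u\|^2$. By (9) and Cauchy–Schwarz over $i$, the remaining terms total $O(\|u\|\sqrt{p\theta}+\theta)$. By (8),
$$\Theta\mathcal L\|u\|^2=-\Theta\|u\|^2+o(1). \tag{15}$$

Add (12)–(15). The terms $\langle r_F,g_F\rangle$ cancel, and $2\langle r_O,g_O\rangle+\|u\|^2=\|r_O\|^2+\|g_O\|^2$. We obtain $\mathcal LV\le-\mathcal D+o(1)\le-1/2$, which is the first claim.

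*Step 5: the cross term.* Write $\Delta W=\langle x_F,D\Delta g_F\rangle+\langle\Delta x_F,Dg_F^+\rangle$. Lemma 2 and the estimates above give
$$\sum_i\mathbb E_i\|\Delta x_F\|_D^2=O(p\sigma^2/\Theta+1)=O(\sigma),\qquad \sum_i\mathbb E_i\|g_F^+\|_D^2=O(p/\Theta)=O(1/\sigma).$$
By Cauchy–Schwarz, the second part of $\Delta W$ contributes $O(1)$ to $\mathcal LW$. The first part contributes
$$-\langle x_F,b_F\rangle+\beta\langle x_F,e\rangle+o(\beta\Theta^{-1/2})\|x\|.$$

Now $\langle x_F,b_F\rangle=\langle r,g\rangle-\langle x_O,b_O\rangle$, where $\langle r,g\rangle=O(1)$ and $\|b_O\|\le\sqrt{\theta/M}\le\beta\Theta^{-1/2}$. Likewise $\langle x_F,e\rangle=\|x\|_Q^2-\langle x_O,r_O\rangle-\langle x_F,v\rangle$. Therefore
$$\mathcal LW\ge\beta\|x\|_Q^2-C\beta\Theta^{-1/2}\|x\|-C .$$
The bound $\|x\|\le\mu^{-1/2}\|x\|_Q$ and Young's inequality give the second claim. ∎

### D. Proof of Theorem 1

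Let $\gamma=c_0\min\{1,\mu M\}$ for a small universal $c_0$, and let $\Phi=V-\gamma W$. We have $|W|\le V/\sqrt{\mu M}$ and $\gamma\le c_0\sqrt{\mu M}$, so $V/2\le\Phi\le2V$. By Lemma 3,
$$\mathcal L\Phi\le-\frac{\mathcal D}4-\frac{\gamma\beta}2\|x\|_Q^2\le-c\gamma\beta\,\Phi .$$
Each frame therefore multiplies $\mathbb E\Phi$ by at most $1-c\gamma\beta/p$. The exponent per round is
$$\frac{c\gamma\beta}{pJ}=\frac{c\gamma}{2M}\asymp\min\Big\{\mu,\frac1M\Big\},\qquad\text{where } M\asymp R.$$

In every state $V\ge\|x\|_Q^2=2\mathcal E$. At an empty start, (9) gives $V\le(1+\Theta\theta)\|x\|_Q^2\le4\mathcal E_0$. At a full start, $g=r$ and $V\le CM(1+L)^2\mathcal E_0$. Undoing the scaling proves both forms of (6).

Each frame selects a given block in its first round with probability $1/p$, independently of other frames. Hence the expected AoU of every entry is at most $pJ$. ∎

### E. Proofs of the Corollaries

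Take $\ell=L$ and rescale so that $L=1$. In both cases it suffices to verify Assumption 1 and bound $R$, since $J=O(R)$.

*Corollary 1.* Use singleton blocks, padded with empty blocks so that $p=\max\{d,p_0\}$. Define
$$\alpha_0=1,\qquad \Lambda_j=\ln(p/\alpha_j),\qquad \alpha_{j+1}=\frac{\alpha_j}{d\,p^2\Lambda_j^6}.$$
One of the $d+1$ disjoint intervals $(\alpha_{j+1},\alpha_j)$, $0\le j\le d$, contains no diagonal entry of $Q$. For that $j$, put $\alpha=\alpha_j$.

Call entry $i$ stiff, with $a_i=Q_{ii}$, if $Q_{ii}\ge\alpha$, and soft otherwise. Then $\|Q_{OO}\|\le\operatorname{tr}Q_{OO}\le d\alpha_{j+1}=\theta$, so Assumption 1 holds.

Since $\Lambda_{j+1}\le\Lambda_j+3\ln p+6\ln\Lambda_j$, induction gives $\Lambda_j\le15(j+1)\ln p\le p^2$ for $j\le d$. Hence $R\le(2d)^{Cd}$. ∎

*Corollary 2.* We use Theorem 1 of [16], applied to the pair $E,-E$:

> If $E$ is Hermitian with zero diagonal and $\|E\|\le1$, and $0<\epsilon<1$, then the indices can be partitioned into at most $36\epsilon^{-2}$ sets whose principal submatrices all have norm at most $\epsilon$.

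Put $\alpha=1/\chi$ and $p=\lceil C_1(m+\chi^{14})\rceil$, with $C_1$ large. The matrix $E=Q-\operatorname{diag}Q$ has norm at most $1$, because both of its terms lie between $0$ and $I$. Pave it with $\epsilon=\alpha\zeta/2$.

Refine the paving according to which interval $[\alpha(1+\zeta/2)^l,\alpha(1+\zeta/2)^{l+1})$ contains the diagonal entry. Each resulting cell, and each subset of it, satisfies the stiff condition with $a_i$ equal to the left endpoint. The number of cells is at most
$$144(\alpha\zeta)^{-2}(1+4\zeta^{-1}\ln\chi)\le C\chi^2P^{3/4}\Lambda^7\le C'\chi^2(p\chi)^{4/5}\le p/2 .$$
Cutting the cells into pieces of size at most $k$ gives at most $m+p/2\le p$ blocks. Pad with empty blocks. Since $P=p\chi$, we get $R\le C\chi^{31}m^2\ln^7(2m)$. ∎

### F. Proof of Theorem 2

Let $x_t=w_t-w^*$. We use two facts about an entry $j$ of a diagonal quadratic with curvature $a$.

- **(a)** A hold of length $n$ multiplies $x_j$ by $1-\eta an$. The wait does the same from a full start, and leaves $x_j$ unchanged from an empty start.
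- **(b)** If $\eta at\le1$, then $|x_{t,j}|\ge(1-\eta at)|x_{0,j}|$. Indeed, by induction the iterates stay between $0$ and $x_{0,j}$, so each step has length at most $\eta a|x_{0,j}|$.

If $\eta L\ge2$, take $Q=LI$ and $w_0\ne w^*$. By (a), no run reaches the target.

Otherwise, let $n^*$ be the least number in $\frac12+\mathbb Z$ with $n^*\ge1/(\eta L)$. Then $3/2\le n^*<3/(\eta L)$, so $a=1/(\eta n^*)$ lies in $(L/3,L]$. Take $Q=\operatorname{diag}(\mu,a,\dots,a)$. Choose $w_0$ so that the first entry carries half of $\mathcal E_0$ and the others share the rest equally.

By (b), applied to the first entry,
$$T\ge\frac1{2\eta\mu}\ge\max\Big\{\frac\kappa4,\ \frac{\kappa n^*}6\Big\}. \tag{16}$$
This proves part 1, and also part 2 when $K\ge\ln m$.

Now let $K<\ln m$ and put $G=Km$, so that $e<m\le G\le m^2$. If $n^*\ge G/\ln G$, then $n^*\ge m/\ln m$ and (16) finishes the proof. Assume therefore that $n^*<G/\ln G$, and define
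$$\psi(n)=\Big(\frac{2n}G-\frac{n^2}{G^2}\Big)\ln G\le\ln G .$$
We claim that
$$\ln|n-n^*|\ge\psi(n)-5\quad\text{for all integers }n\ge1. \tag{17}$$

If $n\le2n^*$, then $\psi(n)\le4$ and $|n-n^*|\ge1/2$, so (17) holds. If $n>2n^*$, then $|n-n^*|\ge n/2$, and it suffices to show $\psi(n)\le\ln n+1$. This is clear for $n\ge G/2$. For $z=n/G<1/2$,
$$\psi(n)\le2z\ln n+2z\ln(1/z)\le\ln n+2/e .$$
This proves (17).

All sums below range over the intervals of entries $2,\dots,d$. The total gap of these entries is smaller at time $T$ than at time $0$. By the AM–GM inequality, $\sum_{j\ge2}\ln|x_{T,j}/x_{0,j}|\le0$. Each wait contributes a factor of modulus at least $1/(2n^*)\ge1/(2G)$. By (a),
$$\sum_{\text{holds}}\big(\ln|n-n^*|-\ln n^*\big)\le d\ln(2G).$$
There are at most $dT/m$ holds and at most $d$ waits. With (17), this gives
$$\sum_{\text{holds and waits}}\psi(n)\le\frac{dT}m(5+\ln n^*)+d\ln(2G^2).$$

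On the other hand, these intervals satisfy $\sum n=(d-1)T$, and (2) gives $\sum n^2\le dTG$. So the left side is at least $(d-2)T\ln G/G$. Dividing by $dT/m$,
$$5+\ln n^*\ge\frac{\ln G}K-\frac{2\ln G}{dK}-\frac{m\ln(2G^2)}T .$$
The second term on the right has modulus at most $1$, because $dK\ge G$. The third has modulus at most $5/2$, because $T\ge2m\ln m$. Thus $n^*\ge e^{-9}m^{1/K}$, and (16) completes the proof. ∎

### G. Proof of Theorem 3

Part 2 follows from fact (b) of Appendix F with $Q=\mu I$. For $\eta L\ge2$, part 1 follows from fact (a) with $Q=LI$.

Let $4/\mathcal T\le\eta L<2$. Choose $\varrho\in[3/\mathcal T,4/\mathcal T]$ with $1/\varrho\notin\mathbb Z$, and take $Q=(\varrho/\eta)I$. Since $\kappa\ge\mathcal T$, this loss lies in $\mathcal Q(\mu,L)$.

Split the entries into $N_g=d/k_A$ consecutive groups, with equal initial errors within each group. FAIR-$k$ then selects whole groups: $q=k_M/k_A$ by magnitude and one by age. Note that $N_g=\mathcal T+q$ and $q/\mathcal T<1/9$. A selection made $n$ rounds after the previous one multiplies the group's buffer value by $1-\varrho n$. Define $\lambda>1$ by
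$$\lambda^{N_g}=(\varrho\mathcal T-1)(1-\varrho)^q\ge2(1-4q/\mathcal T)>1 .$$

*A growing orbit.* Call the state after a round a *wave of height $A>0$* if the groups can be labeled $s=0,\dots,N_g-1$ so that group $s$ has
$$\text{age }\max\{s-q,0\}\qquad\text{and buffer magnitude }A\lambda^{-s}(1-\varrho)^{\min\{s,q\}}.$$

In a wave, FAIR-$k$ selects groups $0,\dots,q-1$ by magnitude and group $N_g-1$ by age. The magnitudes of the former are multiplied by $1-\varrho$, and that of the latter by $\varrho\mathcal T-1$. After relabeling $s\mapsto s+1\bmod N_g$, the new state is a wave of height $\lambda A$. A run that reaches a wave therefore diverges.

*Reaching a wave.* Prescribe the following selections in rounds $1,\dots,t_0$, where $t_0\ge\mathcal T$. The first $q$ groups are selected in every round. The other $\mathcal T$ groups are selected one at a time, in cyclic order of index.

After round $t_0$ the ages are those of a wave in which the first $q$ groups have labels $0,\dots,q-1$. All factors $1-\varrho n$ are nonzero, so $w_0$ can be chosen to make this state a wave of height $1$.

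It remains to check that FAIR-$k$ makes the prescribed selections. Going backward from $t_0$, the magnitudes of the first $q$ groups increase. The magnitude of any other group is divided by $\varrho\mathcal T-1\ge2$ at each prescribed selection except its earliest. At the earliest it is divided by $|1-\varrho n|$ for some $n\le\mathcal T$, which is bounded below independently of $t_0$.

For large $t_0$, these other magnitudes therefore never exceed their values at time $t_0$. So the first $q$ groups are strictly the largest throughout, and the age rule visits the rest in cyclic order. ∎

### H. Proof of Proposition 1

Draw entries $j_1,\dots,j_n$ in turn, each uniformly from the blocks not yet used. Let
$$f(w)=\tfrac12\|w\|^2-\tfrac12\sum_{l<n}w_{j_l}w_{j_{l+1}}-w_{j_1}.$$
The diagonal blocks of the Hessian are identities. Its spectrum lies in $[1-\cos\frac\pi{n+1},2]\subseteq[2/(n+1)^2,2]$. The minimum of $f$ over vectors supported on $j_1,\dots,j_l$ is $-l/(l+1)$.

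Put $t_0=-1$, and let $t_l$ be the first round after $t_{l-1}$ in which $j_l$ is selected. By induction on time, buffer entry $j_l$ is zero before round $t_l$, and $w_{t,j_l}=0$ for $t\le t_l$. Entries outside the chain always stay zero.

The values received before round $t_l$ therefore agree with those for the chain truncated after $j_{l-1}$. Given the policy's randomness and $j_1,\dots,j_{l-1}$, the masks through round $t_l$ follow a fixed sequence, while $j_l$ is uniform on at least $d/2$ entries. Any $\lfloor m/4\rfloor$ masks cover at most $d/4$ entries. Hence $t_l-t_{l-1}>m/4$ with conditional probability at least $1/2$, where an infinite waiting time counts as long.

The number of long waits among the first $n/2$ stochastically dominates a $\mathrm{Binomial}(n/2,1/2)$ variable. So $t_{n/2}\ge mn/16-1$ with probability at least $1/2$. For $t\le t_{n/2}$,
$$\mathcal E_t\ge\frac2n-\frac1{n+1}>\frac{\mathcal E_0}n .$$
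Averaging over $j_1,\dots,j_n$ yields one fixed loss with the same guarantee. ∎
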